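# Value Functions of Control-Approximation and Location Problems with Powers of Gauges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a control-approximation or multifacility location problem a sum of powers of gauges is minimized, each term having its own exponent. The optimal value is a convex function of the given points. This paper determines which convex functions occur.

Let $1\le p<q<\infty$, and consider problems with exponents in $[p,q]$, homogeneous cone restrictions and no linear terms. A finite, non-negative, lower semicontinuous convex function is the value function of such a problem if and only if two conditions hold. Along every ray it is a lower envelope of binomials $bt^p+ct^q$ with $b,c\ge0$. If $p>1$, its conjugate has the same property for the conjugate exponents. Location problems in $\mathbb R^d$ with $m\ge2$ given points approximate all translation invariant functions of this kind exactly when $d\ge2$ or $m=2$.

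The same two conditions characterize the Orlicz modulars that are not increased by any positive operator contracting both $L_p$ and $L_q$. With two given points and one norm in place of the gauges, the class of limits is strictly smaller. It still contains $t^r+\varepsilon h(t)$ for $p<r<q$, every test function $h$ on $(0,\infty)$ and small $|\varepsilon|$. Hence the Riesz–Thorin inequality for real operators survives these perturbations with constant exactly one.

**Keywords:** location problem, control-approximation problem, gauge, value function, exact interpolation

**AMS subject classification:** Primary 49N15, 90B85; secondary 46B70, 46E30, 90C25

## 1. Introduction

Wanka and Krallert [14] developed duality for control-approximation problems which contain the multifacility location problem

$$\sum_{i,j}\lambda_{ij}\,\gamma_{ij}(x_j-a_i)^{\alpha_{ij}}+\sum_{l<j}\tilde\lambda_{lj}\,\tilde\gamma_{lj}(x_l-x_j)^{\tilde\alpha_{lj}}\ \to\ \inf_{x_1,\dots,x_n}.\tag{1.1}$$

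In their model the new points interact, the gauges may be asymmetric, and every pair has its own exponent. With one common exponent the optimal value is again a power of a gauge of $(a_1,\dots,a_m)$. With different exponents, eliminating the new points creates new cost functions. For instance, $\min_x(|x|+\frac12|t-x|^2)$ is Huber's function. The question treated here is: *which functions of the given points can be produced with exponents from a prescribed interval $[p,q]$?*

The problems are formulated in Section 2, and the two conditions of the answer are introduced in Section 3. Section 4 proves the characterization for problems with homogeneous restrictions and without linear terms. Section 5 decides when pure location problems give the same class in the limit. Section 6 applies the result to interpolation of operators, and Section 7 examines what is lost when the gauges are replaced by a norm. A summary is given in Section 8.

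The question does not seem to have been posed for (1.1). Its classical relatives concern quadratic energies: Foster's synthesis theorem [5], and the description of the closure of the elasticity functionals by Camar-Eddine and Seppecher [3]. Three-terminal networks with one common exponent are studied in [15].

The closest results belong to interpolation theory. Following Peetre [11] and Sparr [13], Karlovich and Maligranda ([6], [7, Theorem 9]) proved

$$\int\varphi(|Tf|)\le C\int\varphi(|f|)$$

for operators $T$ contracting $L_p$ and $L_q$. They assume only the first of our two conditions and obtain a constant $C\in(1,2)$. The constant $1$ is known for special families, such as mixtures of Peetre's $L$-functionals and, for $q=\infty$, the functions of Lorentz and Shimogaki [9]. Sparr described the orbits $\{Tf\}$ up to a constant factor in the norm of $T$. For positive operators, Theorem 3 gives an explicit necessary and sufficient condition for $C=1$, and on finite sets it describes the orbits with no loss in the norm. Theorem 4 gives $C=1$ for all linear operators when $\varphi$ is a small, smooth, compactly supported perturbation of an intermediate power.

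All spaces are real. A gauge is a finite, non-negative, sublinear function. The numbers $1\le p<q<\infty$ are fixed, $\alpha'$ is the exponent conjugate to $\alpha$, and $s^+=\max\{s,0\}$. The Fenchel conjugate of $V$ is $V^*$. For $u,v,w,z\ge0$ put

$$E(u,v)=\frac{u^p}{p}+\frac{v^q}{q},\qquad E^*(w,z)=\frac{w^{p'}}{p'}+\frac{z^{q'}}{q'},$$

where $w^\infty/\infty$ means $0$ for $w\le1$ and $\infty$ otherwise. A *limit* of functions is a finite pointwise limit. For convex functions on $\mathbb R^N$ such convergence is locally uniform, so limits of limits are limits.

## 2. The problems and their value functions

Let $Y$ be a Hausdorff locally convex space. The state variables are collected in $a\in Y$ and the control variables in an element $x$ of a vector space. The control-approximation problem has the *value function*

$$V(a)=\inf\Big\{\sum_{i=1}^k\lambda_i\,\gamma_i(S_ix-R_ia)^{\alpha_i}\ :\ Aa+Bx\in-K\Big\}.\tag{P}$$

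Here $S_i,R_i,A,B$ are linear operators, $K$ is a convex cone, the $\gamma_i$ are gauges, $\lambda_i\ge0$ and $\alpha_i\in[p,q]$. This is the problem of [14] in condensed notation, with fixed states, homogeneous restrictions and no linear terms. The function $V$ is convex. Sums and positive multiples of value functions are value functions.

In a *location problem* in $\mathbb R^d$ there are given points $a_1,\dots,a_m$, finitely many new points and no restrictions. The objective is a finite sum of terms $\lambda\gamma(y-y')^\alpha$ with $\lambda\ge0$ and $\alpha\in[p,q]$, where $y,y'$ are any two of the points and the gauge $\gamma$ may depend on the term.

Unlike (1.1), this allows repeated pairs and pairs of given points. The class of limits is not affected, because a term can be moved to extra new points which are tied to the old ones by norm terms with weights tending to infinity.

## 3. Binomial envelopes

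Let $1\le r<s<\infty$. A function $f:(0,\infty)\to[0,\infty]$ is called an *$(r,s)$-envelope* if it is the pointwise infimum of a family of binomials $bt^r+ct^s$ with $b,c\ge0$. The empty family gives $f\equiv\infty$, and every other envelope is finite.

**Lemma 1.** *A finite $f\ge0$ is an $(r,s)$-envelope if and only if $f(t)=t^rh(t^{s-r})$ with $h$ concave. In that case, for every $t_0>0$ some binomial majorizes $f$ and equals $f$ at $t_0$.*

**Proof.** Division by $t^r$ and the substitution $\tau=t^{s-r}$ turn the binomials into affine functions with non-negative coefficients. An infimum of these is concave. Conversely, a supporting line of a non-negative concave function on $(0,\infty)$ is non-negative there, so its coefficients are non-negative. ∎

In particular, every infimum of sums $\sum c_it^{\alpha_i}$ with $c_i\ge0$ and $\alpha_i\in[r,s]$ is an $(r,s)$-envelope. For $V:Y\to[0,\infty)$ consider the following conditions.

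- **(C)** For every $a\in Y$, the function $t\mapsto V(ta)$ is a $(p,q)$-envelope.
- **(C\*)** If $p>1$, then for every $b\in Y^*$ the function $s\mapsto V^*(sb)$ is a $(q',p')$-envelope.

Let $\Phi$ be the set of functions $\varphi:[0,\infty)\to[0,\infty)$ for which $\varphi(|\cdot|)$ is convex on $\mathbb R$ and satisfies (C) and (C\*).

**Remark 1.** For twice differentiable $f$, the concavity in Lemma 1 means $t^2f''-(r+s-1)tf'+rsf\le0$. Let $p>1$, $\varphi(0)=0$, $\varphi\in C^2(0,\infty)$, $\varphi''>0$ and $p\le t\varphi'/\varphi\le q$. Define $\theta(t)\in[0,1]$ by $\varphi=t\varphi'\cdot(\theta/p+(1-\theta)/q)$. Applying the inequality to $\varphi$ and to its conjugate shows that $\varphi\in\Phi$ exactly when

$$\Big(\frac{\theta}{p-1}+\frac{1-\theta}{q-1}\Big)^{-1}\le\frac{t\varphi''}{\varphi'}\le\theta(p-1)+(1-\theta)(q-1).$$

**Remark 2.** For $p>1$, convexity and (C) do not imply (C\*). The convex envelope $\varphi$ of $\min\{t^p,t^q\}$ is continuously differentiable and consists of two powers and an affine piece. It satisfies (C), since $t\varphi'\ge p\varphi$ on that piece. Its conjugate has a kink, where no binomial can touch it from above.

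## 4. The characterization

Although (C) and (C\*) concern only single rays, together they determine the value functions completely.

**Theorem 1.** *For a convex, lower semicontinuous $V:Y\to[0,\infty)$ the following are equivalent.*

(i) *$V$ is the value function of a problem (P).*

(ii) *$V$ satisfies (C) and (C\*).*

(iii) *There is a set $D\subset Y^*\times\mathbb R_+^2$ such that*

$$V(a)=\min\{E(u,v):\ u,v\ge0,\ \ \langle b,a\rangle\le wu+zv\ \text{ for all }(b,w,z)\in D\}.\tag{4.1}$$

**Proof of Theorem 1.** (iii)⇒(i). The restrictions in (4.1) define a closed convex cone in $Y\times\mathbb R^2$.

(i)⇒(ii). Rescale the gauges so that $\lambda_i=1/\alpha_i$. Let $\Gamma$ consist of the pairs $(a,u)\in Y\times\mathbb R^k_+$ for which some $x$, feasible for $a$, satisfies $\gamma_i(S_ix-R_ia)\le u_i$ for all $i$. This is a convex cone, and

$$V(ta)=\inf\Big\{\sum(tu_i)^{\alpha_i}/\alpha_i:(a,u)\in\Gamma\Big\}\qquad(t>0).$$

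This gives (C).

Now let $p>1$ and $b\in Y^*$. Let $W_b$ be the set of $w\in\mathbb R^k_+$ with $\langle b,a\rangle\le\langle w,u\rangle$ on $\Gamma$. We claim that

$$V^*(b)=\inf\Big\{\sum w_i^{\alpha_i'}/\alpha_i':w\in W_b\Big\}.\tag{4.2}$$

Young's inequality gives "$\le$". If $V^*(b)<\infty$, then the convex cone $\{(u,\langle b,a\rangle):(a,u)\in\Gamma\}\subset\mathbb R^{k+1}$ misses the open convex set

$$O=\Big\{(u,\rho):\rho>V^*(b)+\sum(u_i^+)^{\alpha_i}/\alpha_i\Big\}.$$

So some linear form $\kappa\rho-\langle w,u\rangle$ is non-positive on the cone and positive on $O$. Taking $u=0$ shows $\kappa>0$, and we normalize $\kappa=1$. Then $\langle w,u\rangle-\sum(u_i^+)^{\alpha_i}/\alpha_i\le V^*(b)$ for all $u\in\mathbb R^k$. Hence $w\ge0$, $w\in W_b$ and $\sum w_i^{\alpha_i'}/\alpha_i'\le V^*(b)$. This proves (4.2). Since $W_{sb}=sW_b$ for $s>0$, condition (C\*) follows.

(ii)⇒(iii). Put

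$$G=\{(a,u,v)\in Y\times\mathbb R_+^2:\ V(ta)\le E(tu,tv)\text{ for all }t>0\},$$

$$D=\{(b,w,z)\in Y^*\times\mathbb R_+^2:\ V^*(sb)\le E^*(sw,sz)\text{ for all }s>0\}.$$

By Lemma 1, every $a$ occurs in a triple of $G$ with $V(a)=E(u,v)$. Likewise, every $b$ with $V^*(b)<\infty$ occurs in a triple of $D$ with $V^*(b)=E^*(w,z)$. For $p>1$ this is again Lemma 1.

For $p=1$, condition (C) gives $V(ta)\ge t^qV(a)$ when $t\le1$. For $s\le1$ and $t=s^{1/(q-1)}$ it follows that

$$V^*(sb)=\sup_a\big(st\langle b,a\rangle-V(ta)\big)\le s^{q'}V^*(b).$$

So $w=1$ and $z^{q'}/q'=V^*(b)$ will do.

The main step is the inequality

$$\langle b,a\rangle\le wu+zv\qquad\text{for }(a,u,v)\in G,\ (b,w,z)\in D.\tag{4.3}$$

Both sets are preserved when the scalar entries are increased, so these may be assumed positive. Because $p\ne q$, the system

$$(tu)^{p-1}=sw,\qquad(tv)^{q-1}=sz$$

has a solution $s,t>0$. For it, Young's inequality is an equality for both exponents at once. Therefore

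$$st\langle b,a\rangle\le V(ta)+V^*(sb)\le E(tu,tv)+E^*(sw,sz)=st(wu+zv),$$

which is (4.3).

By (4.3), the value $V(a)$ is attained at a feasible pair of (4.1). Conversely, let $(u,v)$ be any feasible pair and let $V^*(b)<\infty$. With the triple chosen for $b$,

$$\langle b,a\rangle-V^*(b)\le wu+zv-E^*(w,z)\le E(u,v).$$

Hence $V(a)=V^{**}(a)\le E(u,v)$. ∎

**Corollary 1.** *On $Y=\mathbb R^N$ every limit of finite value functions is a value function. In particular, $\Phi$ is a convex cone which is closed under limits.*

**Proof.** Let $V_n\to V$, and let $\Gamma_n$ be the cone of feasible triples $(a,u,v)$ in (4.1) for $V_n$. A subsequence converges in the sense of Painlevé and Kuratowski to a closed convex cone $\Gamma$ [12, Theorem 4.18]. Locally uniform convergence gives $V(a)\le E(u,v)$ on $\Gamma$. For fixed $a$ the minimizers for $V_n(a)$ are bounded, and a cluster point gives equality. Thus $V(a)=\min\{E(u,v):(a,u,v)\in\Gamma\}$. ∎

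## 5. Location problems

A location problem has neither control operators nor restrictions. With two given points on a line, operators can be simulated by a large lattice of new points. The lower estimate below adapts the averaging argument of discrete homogenization (cf. [1]).

**Lemma 2.** *Let $\gamma(s)=s^+$ or $\gamma(s)=|s|$. For $z=(z_0,\dots,z_N)$ let $f(z)=\sum_i\lambda_i\gamma(\langle v_i,z\rangle)^{\alpha_i}$ be a finite sum with $\lambda_i\ge0$ and $\alpha_i\in[p,q]$. Put $U(t)=\inf\{f(z):z_0=t\}$. Then $U(a_2-a_1)$ is a limit of value functions of location problems on $\mathbb R$ which use only the gauge $\gamma$ and the exponents $p$ and $\alpha_i$.*

**Proof.** Add $\varepsilon\sum_{j=0}^N|z_j|^p$ to $f$. These terms have the admitted form, with vectors $\pm e_j$, and the infima converge to $U$ as $\varepsilon\downarrow0$. By coercivity the remaining $v_i$ may then be approximated by rational vectors, whose denominators are absorbed in the weights. So assume that all $v_i$ lie in $\mathbb Z^{N+1}$ and that the added terms are present. Below, $C$ denotes constants independent of $n$.

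For $n\ge3$ let $L=n^3$, $W=n^2$ and $Q=\{0,\dots,L\}\times\{-W,\dots,W\}^N$. Let $\pi:\mathbb Z^{N+1}\to Q$ be the coordinatewise nearest point map. Let $\omega$ be the probability weight on $\mathbb Z^{N+1}$ proportional to $\exp(-|k-\pi k|_1/n)$. It is a product of one-dimensional weights, and

$$|\omega(k+h)-\omega(k)|\le(e^{|h|_1/n}-1)\,\omega(k).\tag{5.1}$$

Attach a point $y_k$ to each $k\in Q$. It is $a_1$ if $k_0=0$, it is $a_2$ if $k_0=L$, and it is a new point otherwise. Put $t=a_2-a_1$, $F(k)=L(y_{\pi k}-a_1)$ and $\Delta_vF(k)=F(k+v)-F(k)$. After equal terms are collected,

$$J_n=\sum_k\omega(k)\sum_i\lambda_i\gamma(\Delta_{v_i}F(k))^{\alpha_i}$$

is the objective of a finite location problem.

*Upper estimate.* Fix $z$ with $z_0=t$. On $Q$ choose

$$F(k)=tk_0+\min\Big\{1,\frac{k_0}W,\frac{L-k_0}W\Big\}\sum_{j\ge1}z_jk_j.$$

The differences $\Delta_{v_i}F$ are bounded independently of $n$. They equal $\langle v_i,z\rangle$ outside a set of $\omega$-mass $O(1/n)$. So $J_n\to f(z)$, and $\limsup_n\inf J_n\le U(t)$.

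*Lower estimate.* Take configurations with $J_n\le C$. The added terms and (5.1) give $\sum_k\omega|\Delta_{e_j}F|\le C$ for every $j$. Hence the vectors $\bar z$ with $\bar z_j=\sum_k\omega\,\Delta_{e_j}F$ are bounded.

The difference $\Delta_{e_0}F$ vanishes unless $0\le k_0<L$, and there the marginal of $\omega$ has the constant value $1/(L+O(n))$. Telescoping gives $\bar z_0\to t$.

Each $\Delta_{v_i}F$ is a sum of boundedly many translates of the functions $\pm\Delta_{e_j}F$, taken along a lattice path from $0$ to $v_i$. So (5.1) yields

$$\Big|\sum_k\omega\,\Delta_{v_i}F-\langle v_i,\bar z\rangle\Big|\le C/n.$$

By Jensen's inequality, $J_n\ge f(\bar z)-o(1)$. Passing to cluster points of $\bar z$ gives $\liminf_n\inf J_n\ge U(t)$. ∎

The next theorem settles for which dimensions and numbers of given points translation invariance is the only further condition.

**Theorem 2.** *Let $d\ge1$ and $m\ge2$. Every limit of value functions of location problems on $(\mathbb R^d)^m$ is non-negative, convex, invariant under common translations of the given points, and satisfies (C) and (C\*).*

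*The converse holds if and only if $d\ge2$ or $m=2$. In these cases the exponents $p$ and $q$ suffice. For $d=1$ and $m=2$ the single gauge $s^+$ suffices.*

**Proof of Theorem 2.** The first assertion follows from Theorem 1 and Corollary 1.

Let $V$ be a finite function with the listed properties. Choose a dense sequence $(b_j,w_j,z_j)$ in the set $D$ of (4.1). For $a=(h,\dots,h)$ we have $V(a)=0$, so $(0,0)$ is feasible in (4.1). Hence every $b_j$ annihilates the common translations. Put

$$V_n(a)=\min_{u,v\in\mathbb R}\Big\{E(|u|,|v|)+n\sum_{j\le n}\big((\langle b_j,a\rangle-w_ju-z_jv)^+\big)^p\Big\}.$$

Then $V_n\le V$. The minimizers can be taken non-negative, they are bounded, and their cluster points are feasible in (4.1). So $V_n\to V$, and it is enough to approximate each $V_n$. For $d=1$, $m=2$ this is done by Lemma 2.

For $d\ge2$ we use von Staudt's construction of arithmetic by parallels. A *link* is a condition $y-y'\in H$, where $H$ is a linear subspace. The point $a_1+se_1$ *represents* the number $s$.

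- Let $y$ be a point and $c$ a vector with $c_1=1$. The links $y'-a_1\in\mathbb Re_1$ and $y'-y\in c^\perp$ force $y'$ to represent $\langle c,y-a_1\rangle$.
- Let $y_1,y_2$ represent $s_1,s_2$. The links $y-y_1\in\mathbb Re_2$ and $y-y_2\in\mathbb R(e_1+e_2)$ force $y=a_1+s_1e_1+(s_1-s_2)e_2$. The first construction with $c=e_1+\theta e_2$ then represents $s_1+\theta(s_1-s_2)$.

Since $a_1$ represents $0$, all linear combinations of represented numbers can be represented. The vectors $c$ with $c_1=1$ span $\mathbb R^d$.

Start with two new points linked to the axis $a_1+\mathbb Re_1$, representing $u$ and $v$. Finitely many further new points then represent the numbers $\langle b_j,a\rangle-w_ju-z_jv$ for $j\le n$. Each term of $V_n$ becomes a location term between one of these points and $a_1$. The Euclidean norm is used for $u$ and $v$, and the gauge $\langle e_1,\cdot\rangle^+$ for the others.

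Finally replace each link by the term $M\operatorname{dist}(y-y',H)^p$. The objective is coercive, since every further point is tied to earlier ones by two subspaces meeting only in $0$. So the values converge to $V_n(a)$ as $M\to\infty$.

It remains to treat $d=1$, $m\ge3$. A convex function of $y-y'$ is submodular in $(y,y')\in\mathbb R^2$. This property passes to sums, partial infima and limits. So all limits of location value functions satisfy

$$V(a\vee a')+V(a\wedge a')\le V(a)+V(a').$$

The function $|a_1+a_2-2a_3|^q$ is a translation invariant value function of (P). It violates this inequality for $a=e_1$, $a'=e_2$. ∎

## 6. Interpolation assertions

Consider a location problem with two given points in which all gauges equal one norm. A norm-one projection onto the line through the given points shows that its value is $\psi(\|a_2-a_1\|)$, where $\psi$ belongs to the same problem on $(\mathbb R,|\cdot|)$. Call $\psi$ a *norm law*, and let $\mathcal N$ be the set of limits of norm laws.

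The set $\mathcal N$ does not depend on the norm. It is a convex cone, closed under limits and under the dilations $\psi\mapsto\psi(\lambda\,\cdot)$. By Theorem 2, $\mathcal N\subset\Phi$, whereas the gauge $s^+$ produces all of $\Phi$.

A *contraction* will mean a linear operator $T:L_p(\mu)+L_q(\mu)\to L_p(\nu)+L_q(\nu)$, for $\sigma$-finite measures, which has norm at most $1$ on $L_p$ and on $L_q$. The inequality of interest is

$$\int\varphi(|Tf|)\,d\nu\le\int\varphi(|f|)\,d\mu.\tag{6.1}$$

The following lemma uses separation by rank-one tensors, a device from the factorization theory of operators (cf. [8]).

**Lemma 3.** *Let $\mu,\nu$ be positive weights on two finite sets, and let $f,g\ge0$ be functions on them. If*

$$\sum_i\nu_i\psi(g_i)\le\sum_j\mu_j\psi(f_j)\tag{6.2}$$

*for all $\psi\in\Phi$, then $g=Tf$ for a positive contraction $T$. If (6.2) holds for all $\psi\in\mathcal N$, then $g=Tf$ for a contraction $T$.*

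**Proof.** If $f=0$, then $\psi(t)=t^p$ gives $g=0$. Let $f\ne0$, and write $\langle y,g\rangle=\sum\nu_iy_ig_i$.

Suppose that no positive contraction maps $f$ to $g$. Then none satisfies $Tf\ge g$, because rows can be scaled down. Separation gives $y\ge0$ with

$$\langle y,Tf\rangle\le1<\langle y,g\rangle\quad\text{for all positive contractions }T.\tag{6.3}$$

Let $Z$ be the convex hull of the matrices $\eta\otimes\xi$ with $\eta,\xi\ge0$, $\|\eta\|_{L_{\alpha'}(\nu)}\le1$, $\|\xi\|_{L_\alpha(\mu)}\le1$ and $\alpha\in\{p,q\}$. It is compact. Some element of $Z$ majorizes $y\otimes f$ entrywise. Otherwise separation would give a matrix $T\ge0$ with $\langle\eta,T\xi\rangle\le1$ for all these $\eta,\xi$ and with $\langle y,Tf\rangle>1$, contrary to (6.3). So

$$y\otimes f\le\sum_k\lambda_k\,\eta_k\otimes\xi_k,\qquad\lambda_k>0,\quad\sum\lambda_k=1,$$

with associated exponents $\alpha_k\in\{p,q\}$. Define

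$$\psi(t)=\inf\Big\{\sum_k\lambda_k\frac{|x_k|^{\alpha_k}}{\alpha_k}:\ \sum_k\lambda_kx_k\eta_k\ge ty\Big\}\qquad(t\ge0).$$

The choice $x_k=\xi_k(j)$ is feasible for $t=f_j$. Hence $\psi$ is finite, and $\sum\mu_j\psi(f_j)\le\sum\lambda_k/\alpha_k$. Imposing the restriction for both $t$ and $-t$ exhibits $\psi(|t|)$ as a value function, so $\psi\in\Phi$.

If $x$ is feasible for $t=g_i$, then Young's inequality gives

$$g_iy_i\le\sum_k\lambda_kx_k\eta_k(i)\le\sum_k\lambda_k\Big(\frac{|x_k|^{\alpha_k}}{\alpha_k}+\frac{|\eta_k(i)|^{\alpha_k'}}{\alpha_k'}\Big).$$

Taking infima and summing with the weights $\nu_i$ yields $1<\sum\nu_i\psi(g_i)+\sum\lambda_k/\alpha_k'$. Thus $\sum\nu_i\psi(g_i)>\sum\lambda_k/\alpha_k$, which contradicts (6.2).

For the second assertion, drop the sign conditions on $T,y,\eta,\xi$. The two separations now give $y\otimes f\in Z$, and $\psi$ is defined with equality in its restriction. The feasible set is then $tx^0+H$ for a fixed vector $x^0$ and a subspace $H$. So $\psi\in\mathcal N$ by Lemma 2. The two estimates are unchanged. ∎

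**Theorem 3.** (a) *Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous with $\varphi(0)=0$. Then (6.1) holds for all measure spaces, all positive contractions and all $f$ if and only if $\varphi\in\Phi$.*

(b) *For $f,g\ge0$ on finite sets, there is a positive contraction with $Tf=g$ if and only if (6.2) holds for all $\psi\in\Phi$.*

**Proof of Theorem 3.** Let $\varphi\in\Phi$, and represent $\varphi(|\cdot|)$ by (4.1). From here (6.1) follows as for Calderón–Lozanovskii spaces (cf. [10]).

The minimizer $(u(t),v(t))$ is unique: $v$ is determined by strict convexity, and then $u$ is determined by the optimal value. It is locally bounded and has a closed graph, so it is continuous in $t$.

If the right side of (6.1) is finite, then $u=u(|f|)\in L_p$ and $v=v(|f|)\in L_q$. Apply $T$ to the inequalities $b|f|\le wu+zv$ for a countable dense subset of $D$. This shows that $(Tu,Tv)$ is almost everywhere feasible for $T|f|$. As $\varphi$ is non-decreasing,

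$$\int\varphi(|Tf|)\le\int\varphi(T|f|)\le\int E(Tu,Tv)\le\int E(u,v)=\int\varphi(|f|).$$

Together with Lemma 3 this proves (b).

Now let $\varphi\notin\Phi$. By Corollary 1, $\Phi$ is a closed convex cone in $\mathbb R^{(0,\infty)}$. So a finite linear combination of point evaluations separates $\varphi$ from $\Phi$. Its positive and negative parts give $f,g,\mu,\nu$ for which (6.2) holds on $\Phi$ and fails for $\varphi$; an empty side is filled with the value $0$. By Lemma 3, $g=Tf$ for a positive contraction, and (6.1) fails. ∎

## 7. Norms in place of gauges

It remains to compare $\mathcal N$ with $\Phi$. Parts (a) and (b) below also show that positivity cannot be dropped in Theorem 3(a). A related difference between positive and arbitrary contractions is known for weighted Hilbert couples [2, Remark 2.8].

**Theorem 4.** (a) *A continuous $\varphi\ge0$ with $\varphi(0)=0$ satisfies (6.1) for all contractions if and only if $\varphi\in\mathcal N$.*

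(b) *The function*

$$\varphi(t)=\min\{E(u,v):u,v\ge0,\ u+2v\ge t,\ 2u+v\ge t\}$$

*belongs to $\Phi$ but not to $\mathcal N$.*

(c) *Let $p<r<q$ and $h\in C_c^\infty(0,\infty)$. For all sufficiently small $|\varepsilon|$, the function $t^r+\varepsilon h(t)$ belongs to $\mathcal N$. It therefore satisfies (6.1) for all contractions.*

**Proof of Theorem 4.** (a) Let $\psi$ be a norm law, with $a_1=0$ and $a_2=t$, and let $f$ be simple and integrable. For each value $t$ of $f$ choose optimal new points, all zero for $t=0$. This gives simple functions $x_l$. Use the $Tx_l$ as new points for $Tf$.

By the Riesz–Thorin theorem, $T$ contracts every $L_\alpha$ with $p\le\alpha\le q$; complexification does not change norms from $L_\alpha$ to $L_\alpha$. Applying this to each term of the objective gives (6.1) for $\psi$. Fatou's lemma extends it first to $\varphi\in\mathcal N$, and then to general $f$ by simple approximations with $|f_n|\le|f|$. The converse follows from Lemma 3 by the separation used for Theorem 3.

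(b) By Theorem 1, $\varphi\in\Phi$.

First, the exponents $p$ and $q$ alone generate $\mathcal N$. Let $\psi_0(t)=\min_xE(|x|,|t-x|)$. For $p<\alpha<q$, the integral $\int_0^\infty\psi_0(\lambda t)\lambda^{-\alpha-1}d\lambda$ is a positive multiple of $t^\alpha$. Replace each such power in a location problem by Riemann sums of this integral, using one extra new point for each summand. The values converge, since the new points can be confined to $[0,t]$.

So if $\varphi\in\mathcal N$, then $\varphi$ is a limit of functions

$$\psi_n(t)=\min\{E(\|A_nz\|_p,\|B_nz\|_q):z_0=t\}$$

with matrices $A_n,B_n$. Consider the points and normal vectors

$$P_1=(\tfrac45,\tfrac1{10}),\quad P_2=(\tfrac13,\tfrac13),\quad P_3=(\tfrac1{10},\tfrac45),\qquad N_1=(1,2),\quad N_2=(\tfrac32,\tfrac32),\quad N_3=(2,1).$$

Since $p\ne q$, there are $t_i>0$ such that $\nabla E(t_iP_i)$ is a positive multiple of $N_i$. Then $(u_i,v_i)=t_iP_i$ is the minimizer for $\varphi(t_i)$.

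Scaling this minimizer gives a binomial which touches the convex function $\varphi$ from above at $t_i$. So $\varphi$ is differentiable there, and $t_i\varphi'(t_i)=u_i^p+v_i^q$. Because $\langle N_i,P_i\rangle=1$, it follows that $\nabla E(u_i,v_i)=\varphi'(t_i)N_i$.

Suppress the index $n$ on matrices and vectors. Let $z^i$ be a minimizer for $\psi_n(t_i)$, and put $\bar u_i=\|Az^i\|_p$ and $\bar v_i=\|Bz^i\|_q$. In the same way,

$$\psi_n(t_i)=E(\bar u_i,\bar v_i),\qquad t_i\psi_n'(t_i)=\bar u_i^p+\bar v_i^q.$$

By convexity, $\psi_n'(t_i)\to\varphi'(t_i)$. These two equations therefore give $(\bar u_i,\bar v_i)\to(u_i,v_i)$.

The optimality conditions provide norm-one functionals $\xi_i,\eta_i$ which norm $Az^i$ and $Bz^i$ and satisfy

$$\bar u_i^{p-1}\langle\xi_i,Az\rangle+\bar v_i^{q-1}\langle\eta_i,Bz\rangle=\psi_n'(t_i)z_0\quad\text{for all }z.$$

Along a subsequence, $\langle\xi_i,Az^j\rangle/\bar u_j\to c_{ij}$ and $\langle\eta_i,Bz^j\rangle/\bar v_j\to d_{ij}$, with limits in $[-1,1]$. Inserting $z=z^j$ for $(i,j)=(1,2),(3,2),(1,3)$ gives

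$$\tfrac13c_{12}+\tfrac23d_{12}=1,\qquad\tfrac23c_{32}+\tfrac13d_{32}=1,\qquad\tfrac1{10}c_{13}+\tfrac85d_{13}=1.$$

The first two equations force $d_{12}=d_{32}=1$. By the uniform convexity of $\ell_q$, the distances between the three unit vectors $Bz^j/\bar v_j$ tend to zero. Hence $d_{13}=1$. The third equation now gives $c_{13}=-6$, which is impossible.

(c) Suppose that $0\ne\psi\in\mathcal N$ and $\psi(t)\le C\min\{t^{r-\delta},t^{r+\delta}\}$ for some $\delta>0$. Put

$$M_\psi(\tau)=\int_0^\infty\psi(t)\,t^{-r-i\tau-1}dt.$$

For complex $\zeta$ with $|\zeta|\le1$, the function

$$\int_0^\infty\psi(t/\lambda)\,\lambda^{r-1}\big(1+\operatorname{Re}(\zeta\lambda^{i\tau})\big)d\lambda=t^r\big(M_\psi(0)+\operatorname{Re}(\zeta M_\psi(\tau)t^{i\tau})\big)$$

belongs to $\mathcal N$. Below we construct two such functions $\psi_1,\psi_2$. The transform $M_{\psi_1}$ has no zeros, and $|M_{\psi_2}(\tau)|$ is bounded below by a negative power of $|\tau|$ for large $|\tau|$. Consequently there are $c,k>0$ with

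$$t^r\big(1+\operatorname{Re}(\zeta t^{i\tau})\big)\in\mathcal N\quad\text{whenever }|\zeta|\le c(1+|\tau|)^{-k}.\tag{7.1}$$

This proves (c). Indeed, for $h\ne0$ Fourier inversion gives $h(t)=t^r\int\operatorname{Re}(m(\tau)t^{i\tau})\,d\tau$ with a rapidly decreasing $m$. Let $\Lambda=c^{-1}\int|m|(1+|\tau|)^kd\tau$. Average (7.1), with $\zeta=\pm c(1+|\tau|)^{-k}m/|m|$, against the probability density $|m|(1+|\tau|)^k/(c\Lambda)$. The result is $t^r\pm h/\Lambda\in\mathcal N$, and convexity covers all $|\varepsilon|\le1/\Lambda$.

For the construction, choose rational numbers $p<\alpha<r<\beta<\tilde\beta<q$ such that neither $\beta-1$ nor $1/(\beta-1)$ is an integer.

*The first function.* Let $\psi_1(t)=\min_x(|x|^\alpha/\alpha+|t-x|^\beta/\beta)$. Then $y=\psi_1'(t)$ satisfies $t=y^A+y^B$, where $A=1/(\alpha-1)$ and $B=1/(\beta-1)$. Put $z=r+i\tau$ and $\xi=(1-B(z-1))/(A-B)$. Both $\xi$ and $z-1-\xi$ have positive real part. Two integrations by parts and Euler's beta integral give

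$$M_{\psi_1}(\tau)=\frac1{z(z-1)}\int_0^\infty(y^A+y^B)^{1-z}dy=\frac{\Gamma(\xi)\,\Gamma(z-1-\xi)}{(A-B)\,\Gamma(z+1)}\ne0.$$

*The second function.* Let

$$\psi_2(t)=\min_{x_1+x_2+x_3=t}\Big(\frac{|x_1|^\beta}\beta+\frac{|x_2|^{\tilde\beta}}{\tilde\beta}+\frac{|x_1-x_2|^\beta}\beta+\frac{|x_3|^\alpha}\alpha\Big).$$

It lies in $\mathcal N$ by Lemma 2, and $\psi_2(t)\le2\min\{t^\alpha,t^\beta\}$. We show that it has exactly one singular point in $(0,\infty)$.

For $t>0$ put $y=\psi_2'(t)>0$, $s=x_1-x_2$ and $\sigma=\operatorname{sgn}(s)|s|^{\beta-1}$. With signed powers, the optimality conditions are

$$x_1^{\beta-1}=y-\sigma,\qquad x_2^{\tilde\beta-1}=y+\sigma,\qquad x_3^{\alpha-1}=y.\tag{7.2}$$

If $x_1\le0$, then $\sigma\ge y>0$ and so $x_2<0$, contrary to the second equation. The case $x_2\le0$ is excluded in the same way. Thus all $x_i$ are positive.

Moreover, $s=0$ occurs only for $y=1$, that is, for $t=3$. For $t\ne3$ the objective is analytic near its minimizer, with positive definite Hessian. So $\psi_2$ is analytic there.

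Near $(y,\sigma)=(1,0)$, equations (7.2) define the $x_i$ as analytic functions of $(y,\sigma)$. Since $\beta\ne\tilde\beta$, both $(y,\sigma)\mapsto(s,\sigma)$ and $(y,\sigma)\mapsto(t,y)$ have non-zero Jacobians at that point. Near $(3,1)$ the graph of $\psi_2'$ is therefore the image of the curve $\sigma=\operatorname{sgn}(s)|s|^{\beta-1}$ under an analytic diffeomorphism. By the choice of $\beta$, this curve is not an analytic submanifold at the origin. Hence $\psi_2$ is not analytic at $3$.

The exponents are rational, so $\psi_2$ is semialgebraic. It has convergent Puiseux expansions at $0$, at $\infty$ and on each side of $3$. Put $\kappa(\theta)=e^{-r\theta}\psi_2(3e^\theta)$. This function is smooth for $\theta\ne0$, and all its derivatives decay exponentially at $\pm\infty$. Near $0$ it is a convergent series of terms

$$c_+(\theta^+)^\rho+c_-((-\theta)^+)^\rho,$$

with real $c_\pm$ and exponents $\rho\ge0$ having a common denominator. Since $\kappa$ is not analytic at $0$, there is a first term which is not a polynomial. Let $\rho,c_\pm$ now refer to that term.

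We use the following standard formula [4, §2.8]. For $\rho\ge0$, a smooth compactly supported $\chi$ equal to $1$ near $0$, and every $N$,

$$\int_0^\infty\theta^\rho\chi(\theta)e^{\mp i\tau\theta}d\theta=\Gamma(\rho+1)e^{\mp i\pi(\rho+1)/2}\tau^{-\rho-1}+O(\tau^{-N})\qquad(\tau\to+\infty).$$

Subtract from $\kappa$ enough cut-off terms of its expansion to leave a $C^N$ function with integrable derivatives, where $N>\rho+1$. Polynomial terms contribute $O(\tau^{-N})$. Therefore

$$|M_{\psi_2}(\tau)|=3^{-r}\,\Gamma(\rho+1)\,\tau^{-\rho-1}\Big(\big|c_+e^{-i\pi(\rho+1)/2}+c_-e^{i\pi(\rho+1)/2}\big|+o(1)\Big).$$

The constant vanishes only if $c_+=c_-=0$, or if $\rho$ is an integer and $c_-=(-1)^\rho c_+$. In both cases the term would be a polynomial. Since $|M_{\psi_2}|$ is even, the required lower bound follows. ∎

## 8. Conclusions and summary

For exponents in $[p,q]$ with $1\le p<q<\infty$, the following results have been obtained.

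1. The finite, lower semicontinuous value functions of (P) are exactly the non-negative convex functions of this kind that satisfy (C) and (C\*). Two scalar controls with the exponents $p$ and $q$ and one cone restriction always suffice.
2. Location problems in $\mathbb R^d$ with $m\ge2$ given points yield all translation invariant members of this class as limits if and only if $d\ge2$ or $m=2$.
3. In one variable, the class consists of the modulars which interpolate between $L_p$ and $L_q$ with constant one for positive operators. On finite sets it determines the orbits of these operators.
4. With two given points, the single asymmetric gauge $s^+$ produces strictly more limits than a norm. A norm still produces every sufficiently small multiple of a test function as a perturbation of $t^r$, for $p<r<q$.

The statements on location problems concern limits, and no bound on the number of new points is claimed. Two questions remain open: an explicit description of $\mathcal N$ comparable to (C) and (C\*), and a description of the limits for three or more given points on a line.
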